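\documentclass[reqno,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,mathtools,float,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\braces}{\lbrace}{\rbrace}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
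\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{Misspecified Phase Retrieval via Sparse PCA:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In misspecified phase retrieval, an $s$-sparse unit vector $\bx_*\in\R^n$ is to be estimated from $m$ measurements $y_i=f(\ip{\ba_i,\bx_*})$, where the link $f$ is unknown but positively correlated with the square function. Tan showed that the semidefinite relaxation of Sparse PCA does this with about $s^2\log n$ samples, for Gaussian and for certain non-Gaussian sampling vectors. We give a short, self-contained proof of this theorem, with a smaller sample size. A two-line inequality between real numbers, followed by Markov's inequality, replaces the block decomposition, the conditioning argument and all three concentration inequalities of the original proof.
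\end{abstract}

\section{Introduction}

\subsection{Sparse phase retrieval with an unknown link}

Phase retrieval asks for a vector $\bx_*\in\R^n$, given sampling vectors $\ba_1,\ldots,\ba_m$ and the squares $\ip{\ba_i,\bx_*}^2$. If $\bx_*$ is $s$-sparse and the sampling vectors are Gaussian, both convex \cite{LV} and nonconvex \cite{CLM} methods succeed with $s^2$ measurements, up to logarithmic factors. The problem is called \emph{misspecified} when the square is replaced by an unknown, possibly random, link function:
\begin{equation}\label{eq:model}
y_i=f(\ip{\ba_i,\bx_*}),\qquad i=1,\ldots,m.
\end{equation}

For this single index model, Plan and Vershynin \cite{PV16} analyzed the Lasso when $f$ is correlated with the identity function, a condition that excludes even links. Neykov, Wang and Liu \cite{NWL} assumed correlation with the square instead. Their estimator applies the Sparse PCA relaxation of d'Aspremont et al.\ \cite{AGJL} to
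\begin{equation}\label{eq:Sigma}
\hat\bS:=\frac1m\sum_{i=1}^m y_i(\ba_i\ba_i^T-\bI_n),
\end{equation}
and refines the result with a second convex program. Tan \cite{Tan} proved a recovery guarantee for Sparse PCA alone, and extended it to sampling vectors with independent subgaussian coordinates. That guarantee is the subject of this note.

\subsection{Earlier analyses}

Most of the work lies in bounding the largest entry of $\hat\bS-\E\hat\bS$. Each summand is a product of two dependent subexponential variables, and need not have a finite moment generating function. Tan splits the matrix into three blocks according to the support of $\bx_*$. On the support he uses a concentration inequality for $\psi_{1/2}$ variables, derived from Talagrand's theorem on Orlicz norms of sums \cite[Theorem 6.21]{LT}. For the other two blocks he follows \cite{NWL}: he conditions on three estimates for the measurements, and then applies Hoeffding's inequality to one block and Bernstein's to the other.

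General bounds for $\psi_{1/2}$ variables \cite{KC,BMP} can treat all entries alike. After a union bound, however, they ask for $m\gtrsim s\log^2 n$, which Tan's theorem does not assume. Yang, Balasubramanian and Liu \cite{YBL} avoid heavy tails by truncating the data, and so analyze a different estimator.

\subsection{Contributions}

We prove Tan's theorem from the inequality
\begin{equation}\label{eq:key}
\exp\big(uw\,\one_{\{\abs u\le1\}}\big)\le 1+uw+u^2e^{\abs w},\qquad u,w\in\R.
\end{equation}
Here $u$ will be a small multiple of $y_i$, and $w$ a multiple of an entry of $\ba_i\ba_i^T-\bI_n$. Since \eqref{eq:key} holds pointwise, the dependence between the two factors is irrelevant, and there is no need for blocks or conditioning. Only the factor $y_i$, which all entries share, is truncated, so the exceptional event does not grow with $n$. Finally, the linear term on the right is not truncated, so there is no bias to estimate. We also replace the Frobenius curvature bound and the Davis--Kahan theorem by the observation that a positive semidefinite matrix of unit trace has second eigenvalue at most $1/2$.

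Several ingredients are borrowed. The comparison of objective values through H\"older's inequality is the one used in \cite{Tan}, and goes back to work such as \cite{PV13,VCLR}. Our computation of $\E\hat\bS$ is a condensed form of Tan's. Truncating before a Chernoff bound is classical \cite{Nagaev,BMP}, and products with one truncated factor are familiar from Huber regression \cite{SZF}. Inequality \eqref{eq:key} is a two-variable relative of Catoni's condition $e^{\psi(u)}\le1+u+u^2/2$ on influence functions \cite{Catoni}, which disposes of the bias in the same way.

\subsection{Notation}

Vectors and matrices are written in bold, and $(\ba)_j$ is the $j$-th coordinate of $\ba$. For matrices, $\ip{\cdot,\cdot}$ is the trace inner product, $\norm\cdot_1$ and $\norm\cdot_\infty$ are entrywise norms, and $\norm\cdot$ and $\norm\cdot_F$ are the operator and Frobenius norms. We put $\dist(\bx,\bx'):=\min_\pm\norm{\bx\pm\bx'}_2$. The statement $\norm X_{\psi_\alpha}\le K$ means $\E\exp(\abs{X/K}^\alpha)\le2$. A number $K\ge2$ is fixed throughout, and constants denoted by $C$ or $C'$ depend only on $K$. In the theorems, $m,n\ge2$.

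\section{Main results}

The data $(\ba_i,y_i)$ are independent copies of a pair $(\ba,y)$ with $y=f(\ip{\ba,\bx_*})$ and $\norm{\bx_*}_2=1$. If $f$ is random, it is independent of $\ba$. The assumptions and the algorithm are those of \cite{Tan}.

\begin{assumption}[Sampling distribution]\label{ass:design}
The vector $\ba$ has i.i.d.\ coordinates, distributed as a symmetric random variable $Z$ with $\E Z^2=1$ and $\norm Z_{\psi_2}\le K$.
\end{assumption}

\begin{algorithm}[H]
\caption{\sc Sparse PCA for misspecified phase retrieval}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The data $(\ba_i,y_i)_{i\le m}$ and the sparsity level $s$.
\STATE Form the matrix $\hat\bS$ in \eqref{eq:Sigma}.
\STATE Find a maximizer $\hat\bX$ of $\ip{\bX,\hat\bS}$ over $\braces{\bX\succeq0:\ \Tr\bX=1,\ \norm\bX_1\le s}$.
\STATE Return a unit leading eigenvector $\hat\bx$ of $\hat\bX$.
\end{algorithmic}
\end{algorithm}

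For Gaussian sampling, the condition on the link is
\begin{equation}\tag{$A_{f,g}$}\label{ass:g}
\mu:=\Cov(g^2,f(g))>0,\qquad\norm{f(g)}_{\psi_1}\le K,\qquad\text{where } g\sim N(0,1).
\end{equation}

\begin{theorem}[Gaussian measurements]\label{thm:g}
Let $\ba\sim N(0,\bI_n)$ and assume \eqref{ass:g}. Let $\bx_*$ be $s$-sparse, or more generally let $\norm{\bx_*}_1\le\sqrt s$. If $\epsilon>0$, $\delta\in(0,1)$ and
\begin{equation}\label{eq:m}
m\ge C\log(n/\delta)\,\max\braces*{\frac{s^2}{\mu^2\epsilon^4},\ \frac{s\log(m/\delta)}{\mu\epsilon^2}},
\end{equation}
then with probability at least $1-\delta$, every output of Algorithm \ref{alg} satisfies $\dist(\hat\bx,\bx_*)\le\epsilon$.
\end{theorem}

For other distributions the signal must be \emph{admissible}, meaning that its nonzero entries all have the same magnitude. Let $k$ be the size of its support, and let $Z_1,\ldots,Z_k$ be independent copies of $Z$ with average $\bar Z$. Writing $S:=\sqrt k\,\bar Z$ and $R:=\sum_j(Z_j-\bar Z)^2=\sum_jZ_j^2-S^2$, the condition on the link becomes
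\begin{equation}\tag{$A_{f,Z,k}$}\label{ass:Z}
\mu:=\Cov(S^2,f(S))>0,\qquad\sigma:=\Cov(R,f(S))\le0,\qquad\norm{f(S)}_{\psi_1}\le K.
\end{equation}

\begin{theorem}[Non-Gaussian measurements]\label{thm:Z}
Let $\ba$ satisfy Assumption \ref{ass:design}, let $\bx_*$ be admissible with support size $k\le s$, and assume \eqref{ass:Z}. Then \eqref{eq:m} implies the conclusion of Theorem \ref{thm:g}.
\end{theorem}

\begin{corollary}[Rademacher measurements]\label{cor}
If $Z$ is uniform on $\{-1,1\}$, the hypothesis $\sigma\le0$ may be omitted from Theorem \ref{thm:Z}.
\end{corollary}

\begin{remark}[Comparison with Tan's statements]\label{rem:compare}
Theorems 2.2 and 2.3 and Corollary 2.4 of \cite{Tan} are proved there under the condition
\begin{equation}\label{eq:Tan}
m\ge C'\max\braces*{\frac{s^2\big(\log(n/\delta)+\log^4(s/\delta)\big)}{\mu^2\epsilon^4},\ \frac s\delta,\ \log(n/\delta)\log^2m}.
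\end{equation}
With $C'=\max\{2C,1\}$, this implies \eqref{eq:m}. Indeed, the second term gives $\log(m/\delta)\le2\log m$, and the geometric mean of the first and third gives $m\ge C's\log(n/\delta)\log m/(\mu\epsilon^2)$. Our statements therefore contain Tan's, and dispense with the terms $\log^4(s/\delta)$ and $s/\delta$.

In this comparison we have corrected three slips in the printed statements. First, the last term of \eqref{eq:Tan} is printed as $\log(n/\delta)/\log^2m$, whereas the proof uses the product \cite[Proposition 5.1]{Tan}. Second, \eqref{ass:Z} must refer to the actual support size, which Tan's proof takes to be $s$. Third, the error must be measured up to sign, since $-\hat\bx$ is an output whenever $\hat\bx$ is. Appendix \ref{app:examples} shows that the first two corrections are also necessary.
\end{remark}

Tan proves a further theorem for a different program, in which the feasible set is a general set $\cK$. Its statement involves a chaining functional, and it is not used for sparse recovery. For completeness, Appendix \ref{app:K} shortens its proof as well, although that proof still relies on generic chaining.

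\subsection*{Organization of the paper}

Section \ref{sec:proof} deduces the results above from two facts about $\hat\bS$. Its mean is computed in Section \ref{sec:mean}, and its fluctuations are bounded in Section \ref{sec:conc}. These three sections form the whole proof, and do not use the appendices.

\section{Proof of the recovery guarantees}\label{sec:proof}

\begin{proof}[Proof of Theorems \ref{thm:g} and \ref{thm:Z}]
Put $\bS:=\E\hat\bS$ and $q:=\bx_*^T\hat\bX\bx_*$. The eigenvalues of $\hat\bX$ are nonnegative and sum to one, so the largest is at most $1$ and the others are at most $1/2$. Thus $\hat\bX\preceq\frac12(\bI_n+\hat\bx\hat\bx^T)$, which gives $\ip{\hat\bx,\bx_*}^2\ge2q-1$. Hence
\begin{equation}\label{eq:round}
\dist(\hat\bx,\bx_*)^2=2-2\abs{\ip{\hat\bx,\bx_*}}\le2-2\ip{\hat\bx,\bx_*}^2\le4(1-q).
\end{equation}
The matrix $\bx_*\bx_*^T$ is feasible, because $\norm{\bx_*\bx_*^T}_1=\norm{\bx_*}_1^2\le s$. Using in turn Lemma \ref{lem:mean}, the optimality of $\hat\bX$ and H\"older's inequality, we obtain
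\begin{equation}\label{eq:basic}
\mu(1-q)\le\ip{\bS,\bx_*\bx_*^T-\hat\bX}\le\ip{\bS-\hat\bS,\bx_*\bx_*^T-\hat\bX}\le2s\norm{\hat\bS-\bS}_\infty.
\end{equation}
It therefore suffices that $\norm{\hat\bS-\bS}_\infty\le\mu\epsilon^2/(8s)$ with probability at least $1-\delta$. This is Proposition \ref{prop:conc} with $t=\mu\epsilon^2/(32K^3s)$. Its sample size condition follows from \eqref{eq:m}, since $\log(4n^2/\delta)\le4\log(n/\delta)$ and $\log(4m/\delta)\le3\log(m/\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $R=k-S^2$, so $\sigma=-\mu<0$.
\end{proof}

\section{The expected objective}\label{sec:mean}

\begin{lemma}[Mean of the sample matrix]\label{lem:mean}
Under the hypotheses of either theorem, the matrix $\bS=\E\, y(\ba\ba^T-\bI_n)$ satisfies $\bx_*^T\bS\bx_*=\mu$ and $\bS\preceq\mu\bx_*\bx_*^T$.
\end{lemma}

\begin{proof}
The first claim is the definition of $\mu$. For the second, we may assume that $\bx_*=k^{-1/2}(\be_1+\cdots+\be_k)$. In the Gaussian case a rotation achieves this with $k=1$. In the admissible case a signed permutation of the coordinates does so. Neither changes the law of $\ba$.

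For $j>k$, the coordinate $(\ba)_j$ has mean zero and variance one, and is independent of $y$ and the remaining coordinates jointly. So the $j$-th row and column of $\bS$ vanish. This settles the case $k=1$. If $k>1$, exchangeability shows that the upper left $k\times k$ block has equal diagonal entries and equal off-diagonal entries. Therefore
\[
\bS=\mu\bx_*\bx_*^T+\beta(\bP-\bx_*\bx_*^T)
\]
for some $\beta$, where $\bP$ is the projection onto the first $k$ coordinates. Taking the trace of this block gives $\mu+(k-1)\beta=\Cov(S^2+R,f(S))=\mu+\sigma$. Thus $\beta\le0$, while $\bP-\bx_*\bx_*^T\succeq0$.
\end{proof}

\section{Concentration of the objective}\label{sec:conc}

The next bound uses neither sparsity nor the model \eqref{eq:model}. The measurement $y$ and the coordinates of $\ba$ may depend on one another in any way.

\begin{proposition}[Entrywise deviation]\label{prop:conc}
Let $n\ge1$, and let $(\ba_i,y_i)_{i\le m}$ be independent copies of a pair $(\ba,y)\in\R^n\times\R$ with $\norm y_{\psi_1}\le K$ and $\max_j\norm{(\ba)_j}_{\psi_2}\le K$. If $t>0$, $\delta\in(0,1)$ and
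\begin{equation}\label{eq:mconc}
m\ge\log(4n^2/\delta)\,\max\braces*{\frac{28}{t^2},\ \frac{2\log(4m/\delta)}t},
\end{equation}
then $\norm{\hat\bS-\E\hat\bS}_\infty\le4K^3t$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
We first verify \eqref{eq:key}. If $\abs u\le1$, then $e^{uw}-1-uw=\sum_{p\ge2}(uw)^p/p!\le u^2e^{\abs w}$. If $\abs u>1$, the left side of \eqref{eq:key} equals $1$, and $u^2e^{\abs w}\ge\abs{uw}$.

Now fix an entry $(j,l)$ and a sign, and normalize by setting
\[
Y:=\frac yK,\qquad W:=\pm\frac{(\ba)_j(\ba)_l-\one_{\{j=l\}}}{4K^2}.
\]
We have $\E Y^4\le24\,\E(e^{\abs Y}-1)\le24$. Also $2\abs W\le\big(\frac14(\ba)_j^2+\frac14(\ba)_l^2+\frac12\big)/K^2$, so $\E e^{2\abs W}\le2$ by convexity. By Cauchy--Schwarz, $\E\, Y^2e^{\abs W}\le\sqrt{48}<7$. Taking expectations in \eqref{eq:key} thus gives, for every $\lambda>0$,
\begin{equation}\label{eq:mgf}
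\E\exp\big(\lambda YW\one_{\{\lambda\abs Y\le1\}}\big)\le1+\lambda\,\E(YW)+7\lambda^2\le\exp\big(\lambda\,\E(YW)+7\lambda^2\big).
\end{equation}

Choose $\lambda:=\min\{t/14,\,1/\log(4m/\delta)\}$, and let $\mathcal E$ be the event that $\lambda\abs{Y_i}\le1$ for all $i\le m$. This event is the same for every entry, and $\P(\mathcal E^c)\le2me^{-1/\lambda}\le\delta/2$. On $\mathcal E$ the truncation has no effect. Markov's inequality, applied to the product of $m$ independent copies of the exponential in \eqref{eq:mgf}, therefore yields
\[
\P\Big(\mathcal E\cap\Big\{\frac1m\sum_{i=1}^mY_iW_i>\E(YW)+t\Big\}\Big)\le e^{-m\lambda t+7m\lambda^2}\le e^{-m\lambda t/2}\le\frac\delta{4n^2},
\]
where the last step is \eqref{eq:mconc}. Sum this over the $2n^2$ choices of entry and sign, and add $\P(\mathcal E^c)$.
\end{proof}

\begin{remark}
For Gaussian sampling, an entrywise bound of order $\sqrt{\log(n/\delta)/m}$ is due to \cite{NWL}. Tan's extension to subgaussian sampling carries an extra term $\log^2(s/\delta)/\sqrt m$; see \cite[Remark 5.2]{Tan}. Proposition \ref{prop:conc} shows that this term is unnecessary.
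\end{remark}

\section{Conclusion and discussion}

The guarantee for Sparse PCA follows from a symmetry computation and one Chernoff bound. The single index structure, the independence of the coordinates and the admissibility of the signal enter only through Lemma \ref{lem:mean}. Consequently the same guarantee holds for any model with the tails of Proposition \ref{prop:conc} in which $\norm{\bx_*}_1\le\sqrt s$ and the conclusion of that lemma is true. In particular, Tan's question of going beyond admissible signals calls for no new concentration estimate, only for a better understanding of $\bS$. We have not improved the quadratic dependence on $s$, which comes from the last step of \eqref{eq:basic}.

\appendix

\section{Necessity of the corrections in Remark \ref{rem:compare}}\label{app:examples}

\paragraph{The factor $\log^2m$.}
Take Gaussian sampling with $s=1$, $\bx_*=\be_1$, $f(z)=z^2$, $\epsilon=1$ and $\delta=1/2$, so that $\mu=2$. Given any $C'$, let $n=\lceil e^{m/C'}\rceil$. For large $m$, condition \eqref{eq:Tan} then holds if its last term is replaced by $\log(n/\delta)/\log^2m$.

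As $m\to\infty$, we have $\hat\bS_{11}\to2$ and $\frac1m\sum_iy_i\to1$ in probability. Let $r$ be the index of the largest measurement, so that $y_r\to\infty$ in probability. Since $r$ depends only on the first coordinates of the sampling vectors, $(\ba_r)_2,\ldots,(\ba_r)_n$ are independent standard Gaussians. With probability tending to one, one of their squares exceeds $\log n\ge m/C'$, and then
\[
\max_{j\ge2}\hat\bS_{jj}\ge\frac{y_r}{C'}-\frac1m\sum_{i=1}^my_i.
\]
So the largest diagonal entry of $\hat\bS$ exceeds $\hat\bS_{11}$ with probability tending to one. For $s=1$ all feasible matrices are diagonal. On this event, therefore, $\hat\bX_{11}=0$ and $\dist(\hat\bx,\bx_*)=\sqrt2>\epsilon$.

\paragraph{The support size.}
Take Rademacher sampling with $s=2$ and $f(z)=z^2$. Then $(A_{f,Z,2})$ holds with $\mu=1$ and $\sigma=-1$. The signals $\be_1$ and $\be_2$ are admissible with support size less than $s$, and both give $y\equiv1$. No estimator can distinguish them, whatever the sample size.

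\section{General geometric constraints}\label{app:K}

Let $\cK$ be a set of positive semidefinite matrices of unit trace. Its Gaussian width is $w(\cK):=\E\sup_{\bX\in\cK}\ip{\mathbf G,\bX}$, where $\mathbf G$ has independent standard Gaussian entries. For a metric $d$, put
\[
\gamma_\alpha(\cK,d):=\inf\,\sup_{\bX\in\cK}\sum_{r\ge0}2^{r/\alpha}d(\bX,\cK_r),
\]
the infimum being over subsets $\cK_r\subset\cK$ with $\abs{\cK_0}=1$ and $\abs{\cK_r}\le2^{2^r}$.

\begin{theorem}[General constraint sets]\label{thm:K}
Let $\ba\sim N(0,\bI_n)$, assume \eqref{ass:g}, and let $\bx_*\bx_*^T\in\cK$. Let $\hat\bx$ be an output of Algorithm \ref{alg} with $\cK$ as the feasible set. If $0<\epsilon\le\sqrt2$, $0<\delta\le1/2$ and
\begin{equation}\label{eq:mK}
m\ge C\left(\frac{w(\cK)^2+\log(1/\delta)}{\mu^2\epsilon^4}+\frac{\big(\gamma_1(\cK,\norm\cdot)+\log(1/\delta)\big)\log m}{\mu\epsilon^2}+\frac1\delta\right),
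\end{equation}
then $\dist(\hat\bx,\bx_*)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

For $\epsilon>\sqrt2$ the conclusion is trivial. Otherwise $\mu\epsilon^2\le C$, so the sample size condition of \cite[Theorem 2.5]{Tan} implies \eqref{eq:mK}.

Like Tan, we use two published results. The first is the majorizing measure theorem, $\gamma_2(\cK,\norm\cdot_F)\le Cw(\cK)$ \cite{Talagrand}. The second is \cite[Theorem 3.5]{Dirksen}: if a separable process $(V_\bX)_{\bX\in\cK}$ and metrics $d_1,d_2$ satisfy
\[
\P\big(\abs{V_\bX-V_{\bX'}}\ge\sqrt u\,d_2(\bX,\bX')+u\,d_1(\bX,\bX')\big)\le2e^{-u}\qquad(u\ge0,\ \bX\ne\bX'),
\]
then for each $\bX_0\in\cK$ and $u\ge1$, with probability at least $1-e^{-u}$,
\[
\sup_{\bX\in\cK}\abs{V_\bX-V_{\bX_0}}\le C\big(\gamma_2(\cK,d_2)+\gamma_1(\cK,d_1)+\sqrt u\diam(\cK,d_2)+u\diam(\cK,d_1)\big).
\]
The conditioning and diagonalization below are also Tan's. The change is to center $\hat\bS$ at its conditional mean and treat the remainder as a single process.

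\begin{proof}[Proof of Theorem \ref{thm:K}]
Put $g_i:=\ip{\ba_i,\bx_*}$, $\hat\mu:=\frac1m\sum_iy_i(g_i^2-1)$ and $\bD:=\hat\bS-\hat\mu\bx_*\bx_*^T$. Under \eqref{eq:mK}, each of the bounds
\[
\hat\mu\ge\mu/2,\qquad\sum_iy_i^2(1+g_i^2)\le Cm,\qquad\max_i\abs{y_i}\le C\log m
\]
fails with probability at most $\delta/4$. The first is Proposition \ref{prop:conc} in dimension one with $t=\mu/(8K^3)$, the second is Chebyshev's inequality, and the third is a union bound. Condition on values of $(g_i,y_i)_{i\le m}$ that satisfy all three.

Given a symmetric matrix $\bH$, diagonalize its compression to $\bx_*^\perp$, with orthonormal eigenvectors $\bv_j$ and eigenvalues $h_j$. The variables $\xi_{ij}:=\ip{\ba_i,\bv_j}$ are conditionally independent standard Gaussians, and
\[
m\ip{\bD,\bH}=\sum_{i,j}y_i\big(2g_i\ip{\bH\bx_*,\bv_j}\xi_{ij}+h_j(\xi_{ij}^2-1)\big).
\]
For $\xi\sim N(0,1)$, $b\in\R$ and $\abs c\le1/4$,
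\[
\log\E e^{b\xi+c(\xi^2-1)}=\frac{b^2}{2(1-2c)}-c-\frac12\log(1-2c)\le b^2+2c^2.
\]
Hence $\log\E e^{\lambda m\ip{\bD,\bH}}\le C\lambda^2m\norm\bH_F^2$ whenever $\abs\lambda\,\norm\bH\max_i\abs{y_i}\le1/4$. By Chernoff's bound, the process $V_\bX:=\ip{\bD,\bX}$ satisfies the hypothesis of Dirksen's theorem with the metrics given by $Cm^{-1/2}\norm\cdot_F$ and $Cm^{-1}(\log m)\norm\cdot$ as $d_2$ and $d_1$. The set $\cK$ has diameter at most $2$ in the Frobenius and operator norms. Taking $u=\log(4/\delta)$ and using \eqref{eq:mK}, we get
\[
\sup_{\bX\in\cK}\ip{\bD,\bX-\bx_*\bx_*^T}\le\mu\epsilon^2/8
\]
with conditional probability at least $1-\delta/4$. With $q=\bx_*^T\hat\bX\bx_*$, optimality of $\hat\bX$ gives $\hat\mu(1-q)\le\ip{\bD,\hat\bX-\bx_*\bx_*^T}$. Thus $1-q\le\epsilon^2/4$, and \eqref{eq:round} completes the proof.
\end{proof}

\end{document}
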